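# Quieting noise-driven oscillators: a two-thirds law for feedback through a third species with bounded production

Claude

*Autonomous unpublished manuscript*

## Abstract

A third species that removes excitatory and inhibitory neurons can alter their noise-driven oscillations. We determine, up to constant factors, how small it can make the stationary mean square fluctuation of the neuron numbers when its production is under feedback. We work with the exact master equation of the model of Di Patti, Fanelli and Rosi. The kinetic constants are fixed, the production rate is bounded, and the mean level of the third species stays a fixed distance below the value that saturates the sigmoid. Its size $V_1$ is large and at most the neuronal size $V$.

For gain $r\ge1$ and $\ell=V/r$, the optimum over all such controls, with arbitrary memory, is of order $\ell+V_1^2/(V_1+\ell^2)$. Its minimum over the gain is of order $V_1^{2/3}$, however large $V$ is. If production depends only on the current neuron numbers, the optimum is of order $\ell+V_1$. If production is constant, as in the original model, the mean square fluctuation is at least of order $V$.

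## I. Introduction

A finite population can oscillate even though its mean-field equations relax to a fixed point. Random births and deaths keep exciting a damped mode, and the result is known as a quasi-cycle [1]. The mechanism operates in stochastic versions of the Wilson–Cowan model of excitatory and inhibitory neurons [2–4].

Di Patti, Fanelli and Rosi [5] recently added to the model of [4] a third species $Z$, which catalyses the removal of both kinds of neuron. The neurons have characteristic size $V$, and this mediator has its own size $V_1$. In the linear noise approximation, they found that a strong mediator moves the spectral peak to zero frequency and so suppresses the quasi-cycles. It is natural to ask how far such a mediator can reduce the fluctuations themselves, and which of the two sizes sets the limit.

Two kinds of general limit on noise suppression are known. The first is informational. Lestas, Vinnicombe and Paulsson [6] bounded the variance in terms of the capacity of a signalling channel, and Nakahira, Xiao, Kostina and Doyle [7] treated controllers that also set a degradation rate. Such bounds do not involve $V_1$: in the model of [5], the number of mediator births per neuronal lifetime is of order $V$ for every $V_1$.

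The second kind is a trade-off between components. Yan, Hilfinger, Vinnicombe and Paulsson [8] conjectured that species regulating one another's production cannot all be quieter than their unregulated counterparts. For births of one individual at a time, Ripsman, Kell and Hilfinger [9] derived this from stationary information flows, and Anderson [10] gave a rigorous proof. These results assume first-order degradation and exclude self-regulated production. They therefore do not constrain a mediator that senses its own level.

Here we keep the reactions of [5], let the production of $Z$ be any bounded feedback with a restricted mean, and find the order of the smallest mean square fluctuation for all gains $r\ge1$ and all large $V_1\le V$. The main lower bound holds even for a controller with perfect information. It arises because the concentration of a mediator of size $V_1$ can change only slightly during one oscillation. Explicit rules attain the bound. They use the familiar idea of damping an oscillator by feedback friction [11, 12], which must here be delivered through a slow and noisy population.

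## II. The three-species model with feedback

Let $\mathbf n=(n_x,n_y,n_z)$ count the individuals of the three species, and put
$$x=n_x/V,\qquad y=n_y/V,\qquad \kappa=1+\gamma n_z/V_1 .$$
The transition rates are
$$
\begin{aligned}
T(n_x+1|\mathbf n)&=f\big(-r(y-\tfrac12)\big), & T(n_x-1|\mathbf n)&=\kappa x,\\
T(n_y+1|\mathbf n)&=f\big(r(x-\tfrac12)\big), & T(n_y-1|\mathbf n)&=\kappa y,\\
T(n_z+1|\mathbf n)&=u, & T(n_z-1|\mathbf n)&=\delta n_z/V_1 .
\end{aligned}\tag{1}
$$
The model of [5] has $u\equiv\alpha$. As there, $\gamma,\alpha,\delta>0$ satisfy $a:=\gamma\alpha/\delta<1$, and
$$f(t)=\frac1{1+be^{-t}},\qquad b=\frac{1-a}{1+a},\qquad p:=f(0)=\frac{1+a}2 .$$
The mean-field fixed point then lies at $x=y=\frac12$.

A *control* is a stationary process $(\mathbf n(t),u(t))$ in which reactions occur one at a time and have the intensities (1) with respect to some filtration. The rate $u$ may thus depend on the whole past and on auxiliary variables. Fix $\bar u>\alpha$ and $a'\in(a,1)$. A control is *admissible* if
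$$0\le u\le\bar u,\qquad \gamma\langle n_z\rangle/V_1\le a', \tag{2}$$
where $\langle\cdot\rangle$ is the stationary average. The second condition is the counterpart of the constraint $a<1$. The quantity to be minimized is
$$\sigma^2=\big\langle (n_x-V/2)^2+(n_y-V/2)^2\big\rangle .$$
It is the total power in the spectra of $n_x$ and $n_y$, plus the squared offset of their means.

We write $\ell=V/r$. This is the width of the sigmoid measured in individuals, and also the order of the period of small oscillations. Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\gamma,\alpha,\delta,\bar u,a'$.

**Theorem.** *There is a constant $V_0$ such that the following hold for all $V\ge V_1\ge V_0$ and $r\ge1$.*

*(i) Every admissible control of the form $u=u(n_z)$, including $u\equiv\alpha$, has $\sigma^2\gtrsim V$.*

*(ii) Over admissible controls of the form $u=u(n_x,n_y)$,*
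$$\inf\sigma^2\asymp \ell+V_1 .$$

*(iii) Over all admissible controls,*
$$\inf\sigma^2\asymp \ell+\frac{V_1^2}{V_1+\ell^2}, \tag{3}$$
*and a rule $u=u(n_x,n_y,n_z)$ attains this order. In particular, the infimum over admissible controls and gains is of order $V_1^{2/3}$, and this order is reached at $r\asymp V/V_1^{2/3}$.*

The orders of the two optima compare as follows.

| | $\ell\le V_1^{1/2}$ | $V_1^{1/2}\le\ell\le V_1^{2/3}$ | $V_1^{2/3}\le\ell\le V_1$ | $V_1\le\ell\le V$ |
|---|---|---|---|---|
| $u(n_x,n_y)$ | $V_1$ | $V_1$ | $V_1$ | $\ell$ |
| any admissible control | $V_1$ | $V_1^2/\ell^2$ | $\ell$ | $\ell$ |

We first collect some facts that hold for every admissible control. In a stationary state, the mean fluxes $n_x:j\to j+1$ and $n_x:j+1\to j$ are equal. Since $f\le1\le\kappa$,
$$(j+1)\,\mathbb P(n_x=j+1)\le V\,\mathbb P(n_x=j).$$
Hence $n_x$ is stochastically dominated by a Poisson variable of mean $V$. The same holds for $n_y$, and for $n_z$ with mean $\bar uV_1/\delta$. Every moment of $x,y,\kappa$ is therefore $O(1)$, and the set $\mathcal K=\{x\le3,\ y\le3\}$ satisfies
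$$\mathbb P(\mathcal K^c)\le2e^{-V}. \tag{4}$$
Let $L$ be the generator associated with (1), at the current value of $u$. Then $\langle LF\rangle=0$ for every $F(\mathbf n)$ of polynomial growth.

We use the coordinates
$$s=(s_1,s_2)=(n_x-V/2,\ V/2-n_y),\qquad R=|s|,\qquad D=s_1+s_2,\qquad P=s_1-s_2 .$$
Thus $\sigma^2=\langle R^2\rangle$ and $x+y=1+P/V$. Define also
$$g(t)=f(t/\ell)-p,\qquad g_i=g(s_i),\qquad w=\kappa/2-p,\qquad v=(g_2,-g_1),\qquad k=(1,-1).$$
The rates (1) give exactly
$$Ls=v-wk-\frac{\kappa s}V,\qquad LD=g_2-g_1-\frac{\kappa D}V,\qquad Lw=\frac{\gamma}{2V_1}\Big(u-\frac{\delta n_z}{V_1}\Big). \tag{5}$$
The field $v$ conserves the convex energy
$$H(s)=G(s_1)+G(s_2),\qquad G(t)=\int_0^tg .$$

## III. Role of the information available to species $Z$

We begin with mediators that sense only themselves or only the neurons. The argument adapts the entropy balance behind [9, 10] to catalytic removal.

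**Proposition 1.** *For an admissible control, put $I=4/V$ if $u=u(n_z)$, and $I=4/V+\delta/V_1$ if $u=u(n_x,n_y)$. Then $4\sigma+1\ge 3/(16\sqrt I)$.*

*Proof.* Let $\pi$ be the stationary law. The stationary master equation gives
$$\sum_{\mathbf n,\mathbf n'}\pi(\mathbf n)T(\mathbf n'|\mathbf n)\log\frac{\pi(\mathbf n')}{\pi(\mathbf n)}=0. \tag{6}$$
The sum converges absolutely, because $\pi|\log\pi|\lesssim\sqrt\pi$ and all moments are finite. We bound its terms by
$$A\log(B/A)\le B-A-(\sqrt B-\sqrt A)^2 .$$

The birth rate of $X$ does not depend on $n_x$. The sum of $T(\mathbf n'|\mathbf n)[\pi(\mathbf n')-\pi(\mathbf n)]$ over births of $X$ therefore telescopes to a nonpositive number. Over deaths of $X$, the same sum equals $\langle\kappa\rangle/V\le2/V$. Both statements also hold for $Y$.

If $u=u(n_x,n_y)$, the same computation bounds the contribution of $Z$ to (6) by $\delta/V_1$. If $u=u(n_z)$, factor $\pi$ into the law of $n_z$ and the conditional law of $(n_x,n_y)$. In the $Z$ terms, the first factor contributes zero by flux balance. The second contributes at most zero, by $\log t\le t-1$, because the rates of $Z$ do not depend on $(n_x,n_y)$.

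Keeping only the squares that come from deaths of $X$, we obtain in both cases
$$\sum_{\mathbf n}\frac{n_x}V\Big(\sqrt{\pi(n_x-1,n_y,n_z)}-\sqrt{\pi(\mathbf n)}\Big)^2\le I .$$
For $j\ge V/4$, the Cauchy–Schwarz inequality now gives
$$\mathbb P(n_x=j)\le\sum_{\mathbf n:\,n_x>j}\big|\pi(n_x-1,n_y,n_z)-\pi(\mathbf n)\big|\le4\sqrt I .$$
The claim is immediate if $\sigma>V/8$. Otherwise the event $|s_1|\le2\sigma$ involves at most $4\sigma+1$ values of $n_x$, all at least $V/4$. Its probability is at least $3/4$, which proves the claim. ∎

For the original model this reads $4\sigma+1\ge3\sqrt V/32$, whatever the parameters with $a<1$. Thus the limit $a\to1$, which removes the spectral peak in [5], leaves $\sigma^2$ at least of order $V$.

## IV. Role of the size of species $Z$ in limiting suppression

A heuristic explains the main bound. During one period, of order $\ell$, the force $w$ can change by only $O(\ell/V_1)$. It can therefore reduce the amplitude at speed $O(\ell/V_1)$. Noise increases an amplitude $\sigma$ at speed of order $1/\sigma$, which suggests $\sigma\gtrsim V_1/\ell$. The proof uses an exact energy balance, valid also when the sigmoid saturates.

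**Proposition 2.** *For $V\ge V_1\ge V_0$ and $r\ge1$, every admissible control satisfies*
$$\sigma^2\gtrsim\ell+\frac{V_1^2}{V_1+\ell^2}.$$

*Proof.* **Step 1: the coordinate $D$ feels only a weak restoring force.** We show that
$$\sigma(\sigma+1)\gtrsim\ell. \tag{7}$$
Since $\ell\le V$, we may assume $\sigma^2\le V$. Let $\psi(D)=\sqrt{D^2+(2\sigma+1)^2}$. Then $L\psi$ equals $\psi'(D)LD$ plus a sum of nonnegative Taylor remainders weighted by the rates.

By Chebyshev's inequality, the event $\{|D|\le2\sigma+1,\ x+y\ge\frac12\}$ has probability at least $\frac12-8/V\ge\frac14$. On this event, deaths alone make the remainder term at least $c/(\sigma+1)$. Since $\langle L\psi\rangle=0$, $|\psi'|\le1$ and $|g_2-g_1|\le|P|/(4\ell)$,
$$\frac1{\sigma+1}\lesssim\langle|LD|\rangle\lesssim\frac\sigma\ell+\frac\sigma V .$$
This proves (7).

**Step 2: the mediator extracts energy slowly.** Let $\Theta$ be the mean total variation of $g_2(t)$ per unit time. From (5),
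$$LH=w(g_2-g_1)-\frac\kappa V\,s\cdot\nabla H+\mathcal E,$$
where $\mathcal E$ is the sum of the nonnegative Taylor remainders of $H$, weighted by the rates.

The jumps $s_2:t\to t+1$ and $s_2:t+1\to t$ have remainders
$$G(t+1)-G(t)-g(t)\qquad\text{and}\qquad G(t)-G(t+1)+g(t+1).$$
These add up to $g(t+1)-g(t)$, and the two jumps have equal mean flux. Summing over $t$ gives $\langle\mathcal E\rangle\ge\Theta/2$.

Since $w$ and $D$ never jump together,
$$L(wD)=w(g_2-g_1)-\kappa wD/V+D\,Lw .$$
The identity $\langle L(H-wD)\rangle=0$ therefore yields
$$\frac\Theta2\le\langle D\,Lw\rangle+\frac1V\big\langle\kappa\,(s\cdot\nabla H-wD)\big\rangle\lesssim\frac\sigma{V_1}. \tag{8}$$
The last step uses Cauchy–Schwarz, $|g|\le1$, $u\le\bar u$, the moment bounds on $\kappa$, and $V\ge V_1$.

**Step 3: noise injects energy at a definite rate.** Suppose that $\sigma\le c_0\sqrt{V_1}$, for a small constant $c_0$. Put
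$$q=g_2-w=f(s_2/\ell)-\kappa/2 .$$
The mean total variation of $w$ per unit time is $O(1/V_1)$. Together with (8), this gives
$$\langle|q(t)-q(0)|\rangle\lesssim t(\sigma+1)/V_1 .$$
By (5), the process $s_1(t)-s_1(0)-\int_0^t(q-\kappa s_1/V)$ is a martingale with variance $O(t)$. Consequently,
$$\langle|q|\rangle\lesssim\frac\sigma t+\frac1{\sqrt t}+\frac\sigma V+\frac{t(\sigma+1)}{V_1}.$$
Taking $t=\sqrt{V_1}$ shows that $\langle|q|\rangle\lesssim c_0+V_1^{-1/4}$.

Let $p'=(1+a')/2$ and $p''=(1+p')/2<1$. By (2) and Markov's inequality, $\frac12\le\kappa/2\le p''$ with probability at least $1-p'/p''$. Choose $c_0$ small and $V_0$ large. Then, with at least half this probability, we also have $|q|\le(1-p'')/2$ and $y\ge\frac14$.

On that event $\frac14\le f(s_2/\ell)\le(1+p'')/2$, so $|s_2|\le C\ell$. Deaths of $Y$ occur there at rate at least $\frac14$, and each changes $g_2$ by at least $c/(\ell+1)$. Hence $\Theta\gtrsim1/(\ell+1)$, and (8) gives $\sigma\gtrsim V_1/(\ell+1)$.

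Whether or not $\sigma\le c_0\sqrt{V_1}$, we conclude that
$$\sigma^2\gtrsim\min\Big\{V_1,\frac{V_1^2}{(\ell+1)^2}\Big\}\asymp\frac{V_1^2}{V_1+\ell^2}. \tag{9}$$
If $\sigma<1$, then (7) forces $\ell\lesssim1$, which contradicts (9) for large $V_0$. So $\sigma\ge1$, and (7) gives $\sigma^2\gtrsim\ell$. ∎

## V. Optimal suppression in large neuronal populations

We now construct matching rules. Both make $Z$ follow a target level that would act on the oscillator as a smoothed dry friction. Given a strength $\phi>0$ and a scale $S>0$, define
$$w^*=\frac{\phi P}{\sqrt{R^2+S^2}},\qquad m=\frac{\alpha V_1}\delta,\qquad n^*=m+\frac{2V_1}\gamma w^*,\qquad \zeta=n_z-n^*,\qquad v^*=v-w^*k .$$
Thus $\zeta$ is the tracking error. With $\kappa^*=2(p+w^*)$ and $\Gamma=V_1\phi/S$, we have
$$w=w^*+\frac{\gamma\zeta}{2V_1},\qquad\kappa=\kappa^*+\frac{\gamma\zeta}{V_1},\qquad|\nabla n^*|\lesssim\frac{V_1\phi}{R+S}\le\Gamma,\qquad|\nabla^2n^*|\lesssim\frac\Gamma S. \tag{10}$$

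Throughout, $\phi$ will be small, so that $\kappa^*\le3$. On $\mathcal K$ the total jump rate is $O(\kappa)$. We fix a constant $d\ge1+\gamma/\delta$ such that this rate is at most $d+C|\zeta|/V_1$. For a function $F$ on the plane, write
$$\mathcal RF(s)=\sup_{|h|\le d}|F(s+h)-F(s)-h\cdot\nabla F(s)| .$$

The next lemma, proved in Appendix A, says that the target friction overcomes the noise outside a region of radius $O(S)$.

**Lemma 1.** *There is $\varepsilon_0>0$ such that, if $\phi$, $\phi\ell/S$ and $1/(\phi S)$ are at most $\varepsilon_0$, then some $\rho\in C^1(\mathbb R^2)$ satisfies*
$$\rho\asymp R+S,\qquad|\nabla\rho|\lesssim1,\qquad s\cdot\nabla\rho\ge0,\qquad\mathcal R\rho\lesssim\frac1S+\frac1{\ell+1},$$
$$v^*\cdot\nabla\rho+d\,\mathcal R\rho\le-c\phi+C\phi\,\mathbf 1\{R\le CS\}.$$

If $\hat s(\mathbf n)\in\mathbb R^2$ has jumps of length at most $d$, it follows that on $\mathcal K$
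$$L\rho(\hat s)\le-c\phi+C\phi\,\mathbf 1\{|\hat s|\le CS\}+C\Big|L\hat s-v^*(\hat s)+\frac{\kappa\hat s}V\Big|+\frac{C|\zeta|}{V_1}\Big(\frac1S+\frac1{\ell+1}\Big). \tag{11}$$

Each construction contains a large constant $K$. We choose $K$ first and $V_0$ afterwards. Within the proofs, all other constants are independent of $K$.

Our rules are functions of $\mathbf n$. Births are bounded and deaths are at least linear, so a stationary law exists by Foster's criterion. All our test functions are bounded by a fixed power of $V+|\mathbf n|$. By (4), the set $\mathcal K^c$ thus contributes only $O(V^Ce^{-V/2})$ to the stationary averages below, which is smaller than $\phi$.

**Lemma 2.** *Let $\Phi\gtrsim S$ be such a test function. Suppose that on $\mathcal K$*
$$L\Phi\le-c\phi\kappa+C\phi\,\mathbf 1\{\Phi\le CS\},\qquad(\Delta\Phi)^2\lesssim\phi\Phi/K\ \text{ for every jump.} \tag{12}$$
*If $K$ is large, then $\langle\Phi^2\rangle\lesssim S^2$.*

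*Proof.* On $\mathcal K$ we have $|\Delta\Phi|\lesssim\Phi$, and the total rate is $O(\kappa)$. Hence
$$L\Phi^3\le3\Phi^2L\Phi+C\kappa\phi\Phi^2/K\le-c\phi\Phi^2+C\phi S^2 .$$
Now use $\langle L\Phi^3\rangle=0$. ∎

The first rule senses only the neurons. It supplies $Z$ at the rate that would keep $n_z$ on target if it were already there.

**Proposition 3.** *For $V\ge V_1\ge V_0$ and $r\ge1$, some admissible rule $u(n_x,n_y)$ has $\sigma^2\lesssim\ell+V_1$.*

*Proof.* Set
$$M=\max(\ell,V_1),\qquad\phi=K/\sqrt M,\qquad S=K^2\sqrt M .$$
Then $\Gamma=V_1/(KM)\le1/K$, $\phi\ell/S\le1/K$ and $\phi S=K^3$, so Lemma 1 applies. For large $V_0$ we also have $S\le V$.

Let $L^*$ be the neuronal part of $L$ with $\kappa$ replaced by $\kappa^*$, and define
$$u=\delta n^*/V_1+L^*n^*. \tag{13}$$
This depends only on $(n_x,n_y)$. By (10), each neuronal jump satisfies
$$(1+x+y)\,|\Delta n^*|\lesssim\Big(1+\frac RV\Big)\frac{V_1\phi}{R+S}\lesssim\Gamma .$$
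Therefore $u=\alpha+O(\phi+1/K)$ lies in $[0,\bar u]$, and
$$L\zeta=-\delta\zeta/V_1-(L-L^*)n^*=-\big(\delta+O(\Gamma)\big)\zeta/V_1. \tag{14}$$

Write $\eta=\zeta/\sqrt{V_1}$. The jumps of $\zeta$ have size at most one, so on $\mathcal K$
$$L\zeta^2\le-\delta\eta^2+C\kappa\le C-c\eta^2. \tag{15}$$
Averaging gives $\langle\zeta^2\rangle\lesssim V_1$. Thus $\gamma\langle n_z\rangle/V_1=a+O(\phi+V_1^{-1/2})$, and the rule is admissible.

Define
$$\hat s=s\quad\text{if }\ell\le V_1,\qquad\qquad\hat s=s-\frac\gamma{2\delta}\,\zeta k\quad\text{if }\ell>V_1 .$$
In both cases
$$L\hat s=v^*(\hat s)-\kappa\hat s/V+O(\kappa|\zeta|/M).$$
For $\ell\le V_1$ this follows directly from (5) and (10). For $\ell>V_1$, equation (14) cancels the term $\gamma\zeta k/(2V_1)$ up to $O(\Gamma|\zeta|/V_1)=O(|\zeta|/M)$. Replacing $s$ by $\hat s$ then costs $O(\kappa|\zeta|/M)$, because $V\ge M$ and $v^*$ has Lipschitz constant $O(1/\ell+\phi/S)=O(1/M)$.

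The last two terms of (11) are consequently $O(|\eta|/\sqrt M+\eta^2/M)$ in both cases. Put
$$\Phi=\rho(\hat s)+\zeta^2/\sqrt M .$$
Combining (11) and (15), and using $M^{-1/2}=\phi/K$, we get
$$L\Phi\le-c\phi\,(1+\eta^2/K)+C\phi\,\mathbf 1\{|\hat s|\le CS\}.$$

Here $\kappa\lesssim1+\eta^2/K$. Half of the negative term absorbs the positive one unless $|\hat s|\le CS$ and $\eta^2\lesssim K$, and in that case $\Phi\lesssim S$. Moreover,
$$(\Delta\Phi)^2\lesssim1+\zeta^2/M\lesssim\Phi/\sqrt M=\phi\Phi/K .$$
So (12) holds. Finally $R\le|\hat s|+C|\zeta|\lesssim\Phi$, and Lemma 2 gives $\sigma^2\lesssim K^4M$. ∎

By Proposition 1, no admissible rule $u(n_x,n_y)$ goes below order $V_1$. The second rule also senses $n_z$, and switches production on whenever $Z$ is below its target.

**Proposition 4.** *Let $V\ge V_1\ge V_0$ and $\sqrt{V_1}\le\ell\le V_1$. For suitable $\phi$ and $S$, the rule*
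$$u=\bar u\,\mathbf 1\{n_z<n^*\} \tag{16}$$
*is admissible and has $\sigma^2\lesssim\ell+V_1^2/\ell^2$.*

*Proof.* Set
$$M=\ell+V_1^2/\ell^2,\qquad\phi=1/(K\sqrt M),\qquad S=K^2\sqrt M .$$
We have $\phi S=K$ and $\phi\ell/S\le K^{-3}$, so Lemma 1 applies. From $M\ge\ell$ and $\sqrt M\ge V_1/\ell$ we get $M^{3/2}\ge V_1$. Also $M\le2V_1$. For large $V_0$ these inequalities give
$$\frac{V_1\phi}\ell\le\frac1K,\qquad\Gamma\phi\le\frac1{K^4},\qquad\frac\Gamma S\le\frac1{K^5},\qquad1+\Gamma^2\lesssim\frac{V_1\phi}K. \tag{17}$$

A large tracking error makes the target itself move quickly, so we measure the error by a modified square. Let $\nu=n_z-m$, $\nu^*=n^*-m$ and $N=KV_1\phi$, so that $|\nu^*|\lesssim N/K$. Let $\bar\nu$ be the point of $[-N,N]$ nearest to $\nu$, and put
$$Q=\nu^2-2\bar\nu\nu^*+(\nu^*)^2 .$$
For $|\nu|\le N$ we have $Q=\zeta^2$. For $|\nu|>N$ we have $\zeta=\nu(1+O(1/K))$, $Q=\nu^2(1+O(1/K))$ and $\partial_\nu Q=2\nu$. Hence $Q\asymp\zeta^2$ everywhere, and a jump $n_z\to n_z\pm1$ changes $Q$ by $\pm2\zeta+O(1+|\zeta|/K)$.

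We first consider the reactions of $Z$. If $\zeta\ge0$, then $u=0$ and $n_z\ge m/2$, so $u-\delta n_z/V_1\le-c\kappa$. If $\zeta<0$, then $\kappa\le3$ and
$$u-\delta n_z/V_1\ge\bar u-\alpha-C\phi\ge c\kappa .$$
These reactions therefore contribute at most $\kappa(-c|\zeta|+C)$ to $LQ$.

A neuronal jump changes $Q$ by $-2(\bar\nu-\nu^*)\Delta n^*+(\Delta n^*)^2$. On $\mathcal K$, equations (5), (10) and (17), with $|v|\le R/\ell$ and $\ell\le V$, give
$$|Ln^*|\lesssim\frac{V_1\phi}{R+S}\Big(\frac R\ell+\phi+\frac{|\zeta|}{V_1}+\frac{\kappa R}V\Big)+\frac{\kappa\Gamma}S\lesssim\frac\kappa K+\frac{\Gamma|\zeta|}{V_1}.$$
Now $|\bar\nu-\nu^*|\le\min(|\zeta|,2N)$ and $N\Gamma/V_1\le K^{-3}$. The neuronal contribution to $LQ$ is thus at most $C\kappa(|\zeta|/K+\Gamma^2)$. Adding the two contributions,
$$LQ\le\kappa\big(-c|\zeta|+CV_1\phi/K\big)\le-c|\zeta|+CV_1\phi/K\qquad\text{on }\mathcal K. \tag{18}$$
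The second inequality uses $\kappa\ge1$ when the bracket is negative, and $\kappa\lesssim1$ when it is not. Averaging (18) gives $\langle|\zeta|\rangle\lesssim V_1\phi$. So $\gamma\langle n_z\rangle/V_1=a+O(\phi)$, and the rule is admissible.

For $\hat s=s$, the last two terms of (11) are $O(|\zeta|/V_1)$. Take $\Phi=\rho(s)+C_2Q/V_1$, with $C_2$ a large constant independent of $K$. Then
$$L\Phi\le-c\phi-|\zeta|/V_1+C\phi\,\mathbf 1\{R\le CS\}.$$

We have $\phi\kappa\lesssim\phi+|\zeta|/V_1$. Half of the negative part absorbs the positive term unless $R\le CS$ and $|\zeta|\lesssim V_1\phi$. In that case $Q/V_1\lesssim V_1\phi^2=S\Gamma\phi\le S$, so $\Phi\lesssim S$.

Every jump satisfies $|\Delta Q|\lesssim(1+\Gamma)(|\zeta|+1+\Gamma)$. By (17) and $\Phi\gtrsim S=K/\phi$,
$$(\Delta\Phi)^2\lesssim1+(1+\Gamma^2)\zeta^2/V_1^2\lesssim\phi\Phi/K .$$
Thus (12) holds, and Lemma 2 gives $\sigma^2\lesssim K^4M$. ∎

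*Proof of the Theorem.* Part (i) follows from Proposition 1. Part (ii) follows from Propositions 1–3. The lower bound in (iii) is Proposition 2. The upper bound is Proposition 4 for $\sqrt{V_1}\le\ell\le V_1$, and Proposition 3 for all other $\ell$.

Finally, the right side of (3) is at least $V_1^{2/3}/2$. Its first term shows this when $\ell\ge V_1^{2/3}$, and its second term shows it otherwise. At $\ell=V_1^{2/3}$ it is at most $2V_1^{2/3}$. ∎

## VI. Conclusion

We have found how far the mediator of [5] can suppress neuronal fluctuations, under the constraints (2), for gains $r\ge1$ and large $V_1\le V$. With constant production, the mean square fluctuation is at least of order $V$. With the best gain, a mediator that senses the current neuron numbers reduces it to order $V_1$, which is the mediator's own Poisson scale. A mediator that also senses itself reduces it to order $V_1^{2/3}$. Neither memory nor further sensing species acting through $u$ can improve this order.

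The optimum is not monotone in the gain. A low gain leaves the difference of the two populations weakly confined, and a high gain makes the oscillation too fast for the mediator to follow. The best gain is of order $V/V_1^{2/3}$; at fixed $r$, the fluctuation remains at least of order $V/r$. The range $\ell\le V_1$, where the size of the mediator matters, contains both parameter sets simulated in [5], which have $(\ell,V_1)=(4,100)$ and $(200,200)$.

These results concern the size of the fluctuations, up to constant factors. We have not determined the optimal constants, the shape of the controlled spectrum, or whether unbounded production can do better.

## Appendix A: Construction of the Lyapunov function

We prove Lemma 1. The estimates below are made for $R\ge S$. Since $S\ge\varepsilon_0^{-2}$, we may assume $S\ge2d$.

The logistic form of $f$ gives $tg(t)\asymp t^2/(|t|+\ell)$ and $0<g'(t)\lesssim\ell^{-1}e^{-|t|/\ell}$. Consequently,
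$$H\asymp s\cdot\nabla H\asymp\frac{R^2}{R+\ell},\qquad|\nabla H|\asymp\frac R{R+\ell},\qquad\mathcal RH\lesssim\beta:=\sum_{i=1,2}\frac{e^{-|s_i|/(\ell+1)}}{\ell+1}. \tag{A1}$$
The last bound follows from $\mathcal RH\le d\sum_i[g(s_i+d)-g(s_i-d)]$, and holds also for $\ell<1$.

**The amplitude.** Let $\rho_0=\sqrt{H(H+\ell)}$. Then
$$\rho_0\asymp R,\qquad\mu:=\frac{d\rho_0}{dH}\asymp\frac{R+\ell}R,\qquad\frac{d^2\rho_0}{dH^2}=-\frac{\ell^2}{4\rho_0^3}.$$
By (A1), $|\nabla\rho_0|\lesssim1$ and $s\cdot\nabla\rho_0\asymp R$. Since $\ell\beta\le2$,
$$\mathcal R\rho_0\lesssim\mu\beta+\frac{\ell^2}{R^3}\,\frac{R^2}{(R+\ell)^2}\lesssim\beta+\frac1R .$$
The product $P(g_1-g_2)$ is nonnegative. When $s_1s_2<0$, it equals $(|s_1|+|s_2|)(|g_1|+|g_2|)\gtrsim R^2/(R+\ell)$. As $v\cdot\nabla\rho_0=0$, we find
$$v^*\cdot\nabla\rho_0=-\frac{\phi\mu P(g_1-g_2)}{\sqrt{R^2+S^2}}\le-c\phi\,\mathbf 1\{s_1s_2<0\}. \tag{A2}$$

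**Spreading the friction around the orbit.** We add an angular term, a standard way of making a Lyapunov function strict [13]. Let $\theta$ be the polar angle of $s$. Fix a smooth $2\pi$-periodic function $A\ge0$ with $A'=1$ on $[0,\frac\pi2]\cup[\pi,\frac{3\pi}2]$, and put $\rho_1=(\rho_0+\ell)A(\theta)$. Since
$$-v\cdot\nabla\theta=\frac{s\cdot\nabla H}{R^2}\asymp\frac1{R+\ell},$$
we have
$$v\cdot\nabla\rho_1\le-c+C\,\mathbf 1\{s_1s_2<0\}.$$
Also $s\cdot\nabla\rho_1\ge0$. The product rule, together with $\phi\ell\le\varepsilon_0R$, gives
$$\phi|\nabla\rho_1|\lesssim\phi\Big(1+\frac\ell R\Big)\lesssim\varepsilon_0,\qquad\phi\,\mathcal R\rho_1\lesssim\phi\Big(\mathcal R\rho_0+\frac{R+\ell}{R^2}\Big)\lesssim\beta+\frac1R .$$
Choose a small constant $\varepsilon>0$ and take $\varepsilon_0$ small. By (A2), the function $F=\rho_0+\varepsilon\phi\rho_1$ satisfies
$$v^*\cdot\nabla F+d\,\mathcal RF\le-c\phi+C\beta+C/R. \tag{A3}$$

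**Removing the noise term near the axes.** For a steep sigmoid, $\beta$ can exceed $\phi$ in thin strips around the axes. The orbit crosses these strips quickly, and a bounded correction accounts for this. Let $B\ge\max(2,d)$ and $\Lambda=B(\ell+1)$, and define
$$\chi(t)=\tanh(t/\Lambda),\qquad\rho_2=\frac{s_1\chi(s_2)-s_2\chi(s_1)}R,\qquad\Sigma=\chi'(s_1)+\chi'(s_2).$$
With constants independent of $B$,
$$\chi'(t)\lesssim\frac1{|t|+\Lambda},\qquad|\chi''|\le\frac{2\chi'}\Lambda,\qquad\Sigma\ge\frac\beta B .$$
It follows that $\rho_2$ and $s\cdot\nabla\rho_2$ are bounded, and that
$$|\nabla\rho_2|\lesssim\Sigma+1/R,\qquad\mathcal R\rho_2\lesssim\Sigma/B+1/R .$$
Direct differentiation gives
$$v\cdot\nabla\rho_2=-\chi'(s_1)\frac{s_2g_2}R-\chi'(s_2)\frac{s_1g_1}R+O(1/R).$$

If $|s_1|\le R/2$ and $\ell\le R$, then $s_2g_2/R\ge c$. Otherwise $\chi'(s_1)\lesssim1/R$. The same holds with the indices exchanged, so $v\cdot\nabla\rho_2\le-c\Sigma+C/R$. For a large constant $B$ and small $\varepsilon_0$, we obtain
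$$v^*\cdot\nabla\rho_2+d\,\mathcal R\rho_2\le-c\beta/B+C/R. \tag{A4}$$

Set $\tilde\rho=F+B'\rho_2$, with a constant $B'$ large enough for (A4) to cancel the term $C\beta$ in (A3). For $R\ge S$,
$$v^*\cdot\nabla\tilde\rho+d\,\mathcal R\tilde\rho\le-c\phi+\frac CS,\qquad s\cdot\nabla\tilde\rho\ge cR-C\ge0,\qquad\mathcal R\tilde\rho\lesssim\frac1S+\frac1{\ell+1}.$$
In addition, $|\nabla\tilde\rho|\lesssim1$ for $R\ge S/2$, and $cR-C\le\tilde\rho\le C(R+S)$ for all $s\ne0$.

**Flattening the centre.** Choose $C_1$ so that $\tilde\rho\le C_1S$ for $0<R\le2S$. Let $\Psi$ be a convex $C^2$ function with $\Psi=S$ on $(-\infty,C_1S]$, $\Psi'=1$ on $[2C_1S,\infty)$, and $\Psi''\lesssim1/S$. Define $\rho=\Psi(\tilde\rho)$ for $s\neq0$, and $\rho(0)=S$.

Then $\rho\asymp R+S$, $|\nabla\rho|\lesssim1$ and $s\cdot\nabla\rho\ge0$. For $R<S$, both $\nabla\rho$ and $\mathcal R\rho$ vanish. For $R\ge S$ we have $\mathcal R\rho\le\Psi'(\tilde\rho)\,\mathcal R\tilde\rho+C/S$, and therefore
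$$v^*\cdot\nabla\rho+d\,\mathcal R\rho\le-c\phi\,\Psi'(\tilde\rho)+C/S .$$
Finally, $1/S\le\varepsilon_0\phi$, and $\Psi'(\tilde\rho)=1$ once $R>CS$. This proves Lemma 1. ∎
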